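# Sharp Hypothesis Error of Quantile Regression with a Coefficient Dependent $l^q$-Regularizer at Fixed Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantile regression with the $\varepsilon$-insensitive pinball loss and a coefficient $l^q$-regularizer, for $1<q\le2$ and a fixed regularization parameter. Suppose that the hypothesis space has covering exponent $0<\mu<2$ and that the conditional distribution functions are Hölder of order $0\le\beta<1$, which is no restriction when $\beta=0$. With $m$ samples, the hypothesis error and the mean squared distance from the output to its population limit are both $O(m^{-\vartheta})$, where $\vartheta=\frac{2(1+\beta)}{2(1+\beta)+\mu(1-\beta)}$. For $0\le\varepsilon\le1/8$ we prove matching worst-case lower bounds. Thus the scheme can fail to be root-$m$ consistent for its own limit. Without capacity or noise conditions, the best exponent for the distance is $1/3$ for Mercer kernels and $1/4$ for general continuous kernels.

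## 1 Introduction

Let $\rho$ be a probability distribution on $X\times[-1,1]$, where $X\subset\mathbb R^n$ is compact. Write $\rho_X$ for its marginal and $f_{\rho,\tau}$ for its conditional $\tau$-quantile function, $0<\tau<1$. For $\varepsilon\ge0$, the $\varepsilon$-insensitive pinball loss and its risk are
$$\psi(t)=(1-\tau)(t-\varepsilon)_++\tau(-t-\varepsilon)_+,\qquad \mathcal E(f)=\int\psi(f(x)-y)\,d\rho .$$

Let $K$ be a continuous kernel on $X\times X$ with $|K|\le\kappa$. Draw $z_j=(x_j,y_j)$, $j\le N$, independently from $\rho$. Only the first $m\le N$ responses are used. For $a\in\mathbb R^N$ put
$$f_a=\frac1N\sum_{j=1}^Na_jK(\cdot,x_j),\qquad \Omega(a)=\frac1N\sum_{j=1}^N|a_j|^q,\qquad \|a\|_N^2=\frac1N\sum_{j=1}^Na_j^2 .$$
We consider the estimator $f_{z,\lambda}=f_{\hat a}$, where
$$\hat a=\arg\min_{a\in\mathbb R^N}\Big\{\frac1m\sum_{i=1}^m\psi(f_a(x_i)-y_i)+\lambda\Omega(a)\Big\}.\tag{1}$$
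For $N=m$ this is the scheme of Sun, Li and Sun [13], with coefficients $\alpha_j=a_j/m$. The case $q=2$ was treated earlier in [6]. Taking $N>m$ adds unlabeled centers.

Under a source condition of order $r\le1$, a covering condition with exponent $\mu$ and a noise condition, [13] obtains the learning rate $O(m^{-r/2})$. This rate does not improve as $\mu$ decreases. The reason is the hypothesis error, which is the cost of using only the sampled centers (see [16, 9]). Proposition 3 of [13] bounds it by a Monte Carlo argument, which gives the order $m^{-1/2}$ even when $\lambda$ is fixed. We ask how far this order can be improved, and whether the error is visible in the output of the algorithm.

To separate these questions from the approximation error, fix $\lambda>0$ and $1<q\le2$. Let $L_Ka=\int K(\cdot,x')a(x')\,d\rho_X(x')$. The population version of (1) is
$$a_\lambda=\arg\min_{a\in L^q_{\rho_X}}\big\{\mathcal E(L_Ka)+\lambda\|a\|^q_{L^q_{\rho_X}}\big\},\qquad f_\lambda=L_Ka_\lambda .\tag{2}$$
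Let $\mathcal R_\lambda$ be the minimal value in (2). The hypothesis error, with the best possible comparison function, is
$$\mathcal H_N=\mathbb E\min_{a\in\mathbb R^N}\{\mathcal E(f_a)+\lambda\Omega(a)\}-\mathcal R_\lambda .\tag{3}$$

Scheme (1) combines the pinball loss, previously used with an RKHS penalty, and the coefficient penalty, previously used with least squares. At fixed $\lambda$, both earlier schemes approach their population solutions at the rate $m^{-1/2}$; see [10, Chapter 5] and, for $q=2$, [12].

Less is known about the combination. For $q=2$, scheme (1) is an RKHS scheme with a sampled kernel. The stability bounds of Köhler and Christmann [4] involve the square root of the kernel perturbation, and give the order $N^{-1/4}$ for the effect of sampling the centers. Celentano, Misiakiewicz and Montanari [2] obtain nearly $N^{-1/2}$ for $l^q$ interpolation with random features, under small-ball assumptions and with factors that grow with the number of data. Wang and Feng [15] derive learning rates for quantile regression with random features when $q=2$ and the conditional density is bounded.

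In this paper we find the exact worst-case order of $\mathcal H_m$ and of $\mathbb E\|f_{z,\lambda}-f_\lambda\|^2_{L^2_{\rho_X}}$. For $N=m$ and $\varepsilon\le1/8$, under the covering condition of [13] alone, both are $m^{-2/(2+\mu)}$. Hence the order $m^{-1/2}$ can always be improved under that condition, but the order $m^{-1}$ of the two earlier schemes cannot be reached in general. Our constants depend on $\lambda$, and we make no claim about the best learning rate when $\lambda\to0$ with $m$.

The lower bound comes from the following effect. Sampling the centers adds a small oscillation to the fitted function. If the noise is concentrated just below the fit, the loss penalizes the negative part of this oscillation. The algorithm then lifts the fit with an irrelevant covariate that is small on the region concerned. A small lift requires a much larger coefficient, which appears at full size elsewhere.

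Section 2 contains the error decomposition and the theorems. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

## 2 Assumptions and Main Results

We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, $t_-=\max\{-t,0\}$, and $\pi(f)=\max\{-1,\min\{1,f\}\}$ for the projection operator. Positive constants $c,C$ do not depend on $m$ or $N$.

**Definition 1.** Let $0\le\beta\le1$. We say that $\rho$ has *noise regularity* $\beta$ if, for almost every $x$ and every interval $I$ of positive length,
$$\rho(I\,|\,x)\le c_\beta|I|^\beta .\tag{4}$$

Every distribution has regularity $0$. Regularity $1$ means a bounded conditional density.

The objective in (2) is continuous, strictly convex and coercive, so $a_\lambda$ exists and is unique. Put $J(t)=q\,\mathrm{sgn}(t)|t|^{q-1}$. By subdifferential calculus [10, Appendix A.6], $a_\lambda$ is characterized by the existence of a measurable $g^*(z)\in\partial\psi(f_\lambda(x)-y)$ with
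$$\lambda J(a_\lambda(x'))=-\int g^*(z)K(x,x')\,d\rho(z)\quad\text{for almost every }x'.\tag{5}$$
Since $|g^*|\le1$, we have $|a_\lambda|\le A:=(\kappa/(\lambda q))^{1/(q-1)}$. The entries of the minimizers in (1) and (3) are also bounded by $A$, because the loss terms are $\kappa/N$-Lipschitz in each $a_j$.

Let $a^*_j=a_\lambda(x_j)$ and define the nonnegative remainders
$$\ell(z,t)=\psi(f_\lambda(x)+t-y)-\psi(f_\lambda(x)-y)-g^*(z)t,$$
$$\mathcal D(a)=\frac1N\sum_j\big\{|a_j|^q-|a_j^*|^q-J(a_j^*)(a_j-a_j^*)\big\}.$$
The function $\ell(z,\cdot)$ is $1$-Lipschitz, and $\ell(z,t)=0$ unless $f_\lambda(x)-y$ is within $|t|$ of $\pm\varepsilon$. Hence (4) gives
$$\mathbb E[\ell(z,t)\,|\,x]\le4c_\beta|t|^{1+\beta}.\tag{6}$$
The function $|t|^q$ is strongly convex on $[-A,A]$, and concavity gives $|1+b|^q=(1+2b+b^2)^{q/2}\le1+qb+b^2$. Therefore
$$\mathcal D(a)\ge c\|a-a^*\|_N^2\quad\text{if }\max_j|a_j|\le A,\tag{7}$$
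$$\mathcal D(a)\le A^q\|b\|_N^2\quad\text{if }a_j=a_j^*(1+b_j)\text{ for all }j.\tag{8}$$
Finally, set
$$T(a)=\int\ell(z,f_a(x)-f_\lambda(x))\,d\rho+\lambda\mathcal D(a),$$
and let $T_z(a)$ be the same expression with $\rho$ replaced by the empirical measure of $z_1,\dots,z_m$.

**Proposition 1.** *We have $\mathcal H_N=\mathbb E\min_aT(a)$. Moreover, there is a random vector $e\in\mathbb R^N$ with $\mathbb E\|e\|_N^2\le5\kappa^2/m$ such that, for every $a\in\mathbb R^N$,*
$$c\|\hat a-a^*\|_N^2\le T_z(\hat a)\le2T_z(a)+\|a-a^*\|_N^2+C\|e\|_N^2 .\tag{9}$$

*Proof.* By (5),
$$\mathcal E(f_a)+\lambda\Omega(a)-\mathcal R_\lambda=T(a)+\int g^*(f_{a^*}-f_\lambda)\,d\rho+\lambda\big(\Omega(a^*)-\|a_\lambda\|_{L^q_{\rho_X}}^q\big).$$
The last two terms have mean zero and do not depend on $a$. This proves the first claim.

Put
$$e_j=\frac1m\sum_{i=1}^m\Big\{g^*(z_i)K(x_i,x_j)-\int g^*(z)K(x,x_j)\,d\rho(z)\Big\}.$$
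Given $z_j$, the summands with $i\ne j$ are independent and centered, with variance at most $\kappa^2$. The summand with $i=j$, if present, is bounded by $2\kappa$. Thus $\mathbb Ee_j^2\le5\kappa^2/m$.

By (5) again, the objective in (1) equals $T_z(a)+\frac1N\sum_je_ja_j$ plus a term independent of $a$. Hence
$$T_z(\hat a)\le T_z(a)+\|e\|_N\big(\|a-a^*\|_N+\|\hat a-a^*\|_N\big).$$
Now (7) and Young's inequality give (9). ∎

For centers $x_1',\dots,x_d'\in X$, let
$$B_1=\Big\{\frac1d\sum_ja_jK(\cdot,x'_j):\frac1d\sum_j|a_j|^q\le1\Big\}.$$
Let $\mathcal N_2(B_1,t)$ be the supremum of the covering numbers of $B_1$ at radius $t$ in $L^2_P$, over all empirical measures $P$. The covering condition of [13] is
$$\log\mathcal N_2(B_1,t)\le c_{\mu,K}\,t^{-\mu}\quad\text{for all }t>0\text{ and all choices of centers}.\tag{10}$$

**Definition 2.** We call $\mu$ a *capacity exponent* of $K$ in each of the following cases:

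1. $0<\mu<2$ and (10) holds;
2. $\mu=1$ and $K$ is a Mercer kernel;
3. $\mu=2$, with no further assumption on $K$.

For $\gamma\ge0$ define
$$\vartheta_\gamma=\frac{2(1+\beta+\gamma)}{2(1+\beta+\gamma)+\mu(1-\beta)},\qquad\vartheta=\vartheta_0 .$$

**Theorem 1.** *Fix $1<q\le2$, $\lambda>0$ and $\varepsilon\ge0$. Let $K$ have capacity exponent $\mu$, and let $\rho$ have noise regularity $\beta\in[0,1]$. For all $N\ge m\ge1$,*
$$\mathcal H_N\le CN^{-\vartheta},\qquad\sup_{x\in X}\mathbb E|f_{z,\lambda}(x)-f_\lambda(x)|^2\le C\big(m^{-1}+N^{-\vartheta}\big).$$
*The constant depends on $\rho$ only through $\beta$ and $c_\beta$.*

Our examples also meet the two remaining hypotheses of [13]. They satisfy
$$\rho\big(0<\pm(y-f_{\rho,\tau}(x))<t\,\big|\,x\big)\ge\min\{\tau,1-\tau\}\,t\quad(0<t\le\tfrac12),\qquad L_Kf_{\rho,\tau}=\tfrac12f_{\rho,\tau}.\tag{11}$$
The first property gives a $\tau$-quantile of $\infty$-average type $2$ in the sense of [11]. For symmetric $K$, the second puts $f_{\rho,\tau}$ in the range of $(L_KL_K^*)^r$ for every $r>0$.

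**Theorem 2.** *Let $0<\mu<2$, $0\le\beta<1$ and $0\le\varepsilon\le1/8$. There is a continuous symmetric kernel on $[-1,1]^4$ which satisfies (10) and is a Mercer kernel if $\mu<1$. There are also distributions $\rho^{\gamma,\Lambda}$, indexed by $0<\gamma\le1-\beta$ and $\Lambda\ge1$, which satisfy (11) and satisfy (4) with $c_\beta=4$. They have the following property.*

*Fix $1<q\le2$ and $\lambda>0$, and consider either of two cases:*

*(a) $\rho=\rho^{\gamma,1}$ is fixed, and $\vartheta'=\vartheta_\gamma$;*

*(b) $\rho=\rho^{1-\beta,\Lambda_N}$ for a suitable sequence $\Lambda_N$, and $\vartheta'=\vartheta$.*

*There is $c>0$ such that, for all large $m$ and all $m\le N\le c\,m^{1/\vartheta'}$,*
$$\mathcal H_N\ge cN^{-\vartheta'},\qquad\mathbb P\Big\{\|\pi(f_{z,\lambda})-f_\lambda\|_\rho^2\ge cN^{-\vartheta'}\Big\}\ge\frac1{64}.$$
*The same holds without $\pi$. If $\beta=0$ and $\lambda\le\tau(1-\tau)/16$, then $f_\lambda=f_{\rho,\tau}$.*

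Since $\vartheta'<1$, the range includes $N=m$. Case (b) matches Theorem 1 with no logarithmic loss. Case (a) comes arbitrarily close in the exponent with a single distribution, which serves for all $q$ and $\lambda$. We note three consequences, all at fixed $\lambda$, for $1<q\le2$ and $\varepsilon\le1/8$.

* Take $N=m$, $\beta=0$ and $\lambda\le\tau(1-\tau)/16$. Among problems with (10) and $f_\lambda=f_{\rho,\tau}$, the worst-case order of $\mathbb E\|\pi(f_{z,\lambda})-f_{\rho,\tau}\|_\rho^2$ is exactly $m^{-2/(2+\mu)}$. This is the error estimated in [13], in a situation with no approximation error.
* For $N=m$, the root mean squared distance to $f_\lambda$ is $O(m^{-1/3})$ for every Mercer kernel and $O(m^{-1/4})$ for every continuous kernel. Letting $\gamma\downarrow0$ and $\mu\uparrow1$ or $\mu\uparrow2$ in case (a) shows that neither exponent can be increased.
* Under (10) and (4) with $\beta<1$, order $m^{1/\vartheta}$ centers are necessary and sufficient to guarantee root-$m$ consistency. For $\beta=0$ this is $m^{1+\mu/2}$.

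The value $q=1$ must be excluded from Theorem 1. Take $X=[0,1]$, $K(x,x')=x'$, $\varepsilon=0$ and $\lambda<\tau$. Let $y$ be uniform on $[0,1]$ and independent of $x$, and let $1\in\operatorname{supp}\rho_X$. With $\mathcal R_\lambda$ read as an infimum, direct minimization gives
$$\mathcal H_N=\tfrac12\mathbb E\big[(\tau-\lambda)^2-(\tau-\lambda/\max_jx_j)_+^2\big].$$
This tends to zero arbitrarily slowly when $\rho_X$ has little mass near $1$.

## 3 Estimates for Hypothesis Errors and Sample Errors

We first turn the capacity exponent into a spectral bound.

**Lemma 1.** *Let $K$ have capacity exponent $\mu$ and let $P$ be a probability measure on $X$. Give $\mathbb R^d$ the norm $\|\cdot\|_d$, and define $S:\mathbb R^d\to L^2_P$ by $Sb=\frac1d\sum_jb_jK(\cdot,x_j')$. Its singular values satisfy*
$$\sum_k\frac{\sigma_k^2}{\sigma_k^2+s}\le Cs^{-\mu/2},\qquad0<s\le1,$$
*with $C$ independent of $P$ and of the centers.*

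*Proof.* In case 1 of Definition 2, first let $P$ be empirical. Since $q\le2$, the image of the unit ball lies in $B_1$. This image contains a $k$-dimensional ball of radius $\sigma_k$, which cannot be covered by fewer than $2^k$ balls of radius $\sigma_k/2$. Thus (10) gives $\sigma_k\le Ck^{-1/\mu}$. For general $P$, the matrix $S^*S$ is a limit of the matrices belonging to empirical measures, so the same bound holds. Summing over $k$ proves the claim.

In case 2, $S$ factors through the RKHS of $K$ as a product of two operators of Hilbert–Schmidt norm at most $\sqrt\kappa$. Hence $\sum_k\sigma_k\le\kappa$, and we use $\sigma^2/(\sigma^2+s)\le\sigma/\sqrt s$.

In case 3, we use $\sum_k\sigma_k^2\le\kappa^2$. ∎

The next lemma improves the Monte Carlo approximation by adjusting its weights. This idea is taken from Bach [1], and the operator comparison is of the kind used in [7]. We need a version in which the error may be measured at the centers themselves.

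**Lemma 2.** *Let $K$ have capacity exponent $\mu$, and let $a:X\to\mathbb R$ be bounded and measurable. Let $0<s\le1$ and suppose that $\delta^2:=s^{-\mu/2}/N\le s$. Let $P$ be either $\rho_X$ or the empirical measure of $x_1,\dots,x_m$. For $b\in\mathbb R^N$ put $\tilde a_j=a(x_j)(1+b_j)$ and*
$$Q(b)=\|f_{\tilde a}-L_Ka\|^2_{L^2_P}+s\|b\|_N^2 .$$
*Then $\mathbb E\min_bQ(b)\le Cs\delta^2$, where $C$ depends on $a$ only through a bound on $\|a\|_\infty$.*

*Proof.* Draw an independent copy $x_1',\dots,x_N'$ of the inputs. Let $P'$ be formed from the copy as $P$ is formed from the sample, and let $H=L^2_{(P+P')/2}$. Put $\varphi_j=a(x_j)K(\cdot,x_j)$, define $\varphi_j'$ likewise, and set
$$\zeta=\frac1N\sum_j(\varphi_j-\varphi_j'),\quad\hat\Sigma=\frac1N\sum_j\varphi_j\otimes\varphi_j,\quad\Sigma=\frac1{2N}\sum_j(\varphi_j\otimes\varphi_j+\varphi'_j\otimes\varphi'_j).$$
The ridge regression identity in $H$ reads
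$$\min_b\Big\{\Big\|\zeta+\frac1N\sum_jb_j\varphi_j\Big\|_H^2+s\|b\|_N^2\Big\}=s\|(\hat\Sigma+s)^{-1/2}\zeta\|_H^2 .$$
Average the minimizer over the copy. Jensen's inequality and $\|\cdot\|_{L^2_P}^2\le2\|\cdot\|_H^2$ give
$$\mathbb E\min_bQ(b)\le2s\,\mathbb E\|(\hat\Sigma+s)^{-1/2}\zeta\|_H^2 .\tag{12}$$

Let $U=\|(\Sigma+s)^{-1/2}\zeta\|_H$ and $V=\|(\Sigma+s)^{-1/2}(\hat\Sigma-\Sigma)\|_{HS}$. For $g\in H$, the numbers $t_1=\|(\Sigma+s)^{1/2}g\|_H$ and $t_2=\|(\hat\Sigma+s)^{1/2}g\|_H$ satisfy
$$t_1^2\le t_2^2+V\|g\|_Ht_1\le t_2^2+Vs^{-1/2}t_1t_2 .$$
Thus $t_1\le(1+Vs^{-1/2})t_2$, and by duality
$$\|(\hat\Sigma+s)^{-1/2}\zeta\|_H\le(1+Vs^{-1/2})U.$$

Exchanging $x_j$ with $x_j'$ changes neither $H$ nor $\Sigma$. Given the unordered pairs $\{x_j,x_j'\}$, both $U$ and $V$ are therefore norms of Rademacher sums in Hilbert spaces. Their conditional second moments are at most
$$\frac CN\operatorname{tr}\big(\Sigma(\Sigma+s)^{-1}\big)\le C\delta^2 .$$
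Here we applied Lemma 1 to the $2N$ centers; the weights $a(x_j),a(x_j')$ multiply the singular values by at most $\|a\|_\infty$. The fourth moment of such a norm is at most three times its squared second moment. Hence the right side of (12) is at most $Cs\delta^2(1+\delta^2/s)\le2Cs\delta^2$. ∎

**Proof of Theorem 1.** Take $\delta^2=N^{-\vartheta}$ and $s=\delta^{2(1-\beta)/(1+\beta)}$. Then
$$s^{-\mu/2}/N=\delta^2\le s\le1,\qquad(s\delta^2)^{(1+\beta)/2}=\delta^2 .$$
Apply Lemma 2 to $a=a_\lambda$. The minimizing $\tilde a$ depends only on the inputs.

For $P=\rho_X$, inequalities (6), (8) and Jensen's inequality give
$$\mathbb ET(\tilde a)\le C(s\delta^2)^{(1+\beta)/2}+C\delta^2\le C\delta^2.$$
By Proposition 1, $\mathcal H_N\le C\delta^2$.

For the empirical $P$, the same argument gives $\mathbb ET_z(\tilde a)+\mathbb E\|\tilde a-a^*\|_N^2\le C\delta^2$. Thus (9) yields $\mathbb E\|\hat a-a^*\|_N^2\le C(\delta^2+m^{-1})$. The proof is completed by
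$$|f_a(x)-f_\lambda(x)|\le\kappa\|a-a^*\|_N+|f_{a^*}(x)-f_\lambda(x)|,\qquad\mathbb E|f_{a^*}(x)-f_\lambda(x)|^2\le\frac{A^2\kappa^2}N .\tag{13}$$
∎

## 4 Lower Bounds by a Periodic Construction

Write the points of $X=[-1,1]^4$ as $x=(\omega,\chi,u,v)$ and define
$$K(x,x')=\chi\chi'K_0(\omega-\omega')+uu'+vv',\qquad K_0(\omega)=2\sum_{l\ge1}\varsigma_l\,l^{-1/\mu}\cos2\pi l\omega .$$
For $\mu<1$ take $\varsigma_l=1$, so that $K$ is a Mercer kernel. For $1\le\mu<2$ take the Rudin–Shapiro signs, which satisfy $\sup_\omega|\sum_{l\le k}\varsigma_le^{2\pi il\omega}|\le C\sqrt k$ for all $k$ [8].

Let $\mathcal F$ be the absolutely convex hull of $\{K(\cdot,x'):x'\in X\}$. It contains every set $B_1$.

**Lemma 3.** *The kernel $K$ is continuous, and $\log\mathcal N_2(\mathcal F,t)\le Ct^{-\mu}$ for all $t>0$.*

*Proof.* The terms $uu'+vv'$ contribute a bounded two-dimensional set. It therefore suffices to treat the absolutely convex hull of the translates of $K_0$.

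Let $\mu<1$. By Poisson summation, the $j$th smooth dyadic piece of $K_0$ has $L^1$ norm $O(2^{-j/\mu})$. The hull is therefore bounded in the Besov space $B^{1/\mu}_{1,\infty}$. Since $1/\mu>1$, bounded sets of this space on an interval have metric entropy $O(t^{-\mu})$ in the uniform norm [3, Section 3.3].

Let $1\le\mu<2$ and $s_0=1/\mu-1/2\in(0,1/2]$. Summation by parts bounds the block $2^j\le l<2^{j+1}$ of $K_0$ uniformly by $C2^{-js_0}$. Bernstein's inequality bounds its derivative by $C2^{j(1-s_0)}$. Thus $K_0$ is Hölder of order $s_0$, and its translates have uniform covering numbers $O(t^{-1/s_0})$. A bounded class with $L^2_P$ covering numbers $O(t^{-D})$ has a convex hull of entropy $O(t^{-2D/(D+2)})$, uniformly in $P$ [14, Theorem 2.6.9]. For $D=1/s_0$ the exponent is $\mu$. ∎

We use the following noise variables.

* $\xi_0\in[0,\frac14]$ has $\mathbb P(\xi_0\le t)=(4t)^\beta$. If $\beta=0$, then $\xi_0=0$.
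* $\xi_1$ has density $2\tau$ on $(-\frac12,0)$ and $2(1-\tau)$ on $(0,\frac12)$.
* $\xi_2$ equals $-\varepsilon-\xi_0$ with probability $\tau$, and is otherwise uniform on $[\frac14,\frac12]$.
* $\xi$ is the equal mixture of $\xi_1$ and $\xi_2$.

Let $\nu$ be the law on $[0,1]$ with $\nu([0,t])=\min\{1,\Lambda t^\gamma\}$. Under $\rho=\rho^{\gamma,\Lambda}$, the coordinate $\omega$ is uniform on $[0,1]$ and independent of everything else. The other variables follow the table, with the noise independent of $x$ within each stratum.

| Stratum | Probability | $\chi$ | $u$ | $v$ | $y$ |
|---|---|---|---|---|---|
| $X_0$ | $1/2$ | $1$ | law $\nu$ | $0$ | $\xi$ |
| $X_1$ | $1/4$ | $1$ | uniform on $\{\pm1\}$ | $1$ | $\frac12+\xi_1$ |
| $X_2$ | $1/4$ | $0$ | $0$ | $1$ | $\frac12+\xi$ |

Then $f_{\rho,\tau}=v/2$, $L_Kv=v/2$ and $L_K(uv)=u/4$. Condition (4) with $c_\beta=4$ and condition (11) follow from the definitions. From now on, constants are also independent of $\Lambda$.

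Let $\Gamma(t)=\mathbb E[\psi(t-\xi)-\psi(-\xi)]$. Define $\Gamma_1,\Gamma_2$ in the same way from $\xi_1,\xi_2$, so that $\Gamma=(\Gamma_1+\Gamma_2)/2$. If $F_i$ is the distribution function of $\xi_i$, the right derivative of $\Gamma_i$ is
$$\Gamma_i'(t)=(1-\tau)F_i(t-\varepsilon)+\tau F_i(t+\varepsilon)-\tau .$$
Thus $\Gamma_1'$ is $2$-Lipschitz with $\Gamma_1'(0)=0$, and $\Gamma_2'=0$ on $[0,\frac18]$. Moreover, $\Gamma_2'(-t)\ge-4t^\beta$ for $t>0$, and $\Gamma_2'(-t)\le-\tau(1-\tau)t^\beta$ for $0<t\le\frac14$. Consequently
$$0\le\Gamma(t)\le8t^2+4t_-^{1+\beta}\quad(t\in\mathbb R),\qquad\Gamma(-t)\ge\frac{\tau(1-\tau)}4t^{1+\beta}\quad(0\le t\le\tfrac14).\tag{14}$$

**Lemma 4.** *There is $a_0\in(0,1]$, independent of $\gamma$ and $\Lambda$, with $a_\lambda=a_0v$ and $f_\lambda=a_0v/2$. One can choose $g^*$ so that $\mathbb E[\ell(z,t)|x]=\Gamma(t)$ on $X_0$ and $\mathbb E[\ell(z,t)|x]\le t^2$ on $X_1$. If $\beta=0$ and $\lambda\le\tau(1-\tau)/16$, then $a_0=1$.*

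*Proof.* Let $a_0$ minimize $\frac\lambda2|t|^q+\frac14(\Gamma_1+\Gamma)(\frac{t-1}2)$ over $t\in\mathbb R$. The right derivative is negative at $0$ and positive at $1$, so $a_0\in(0,1]$. The optimality condition is
$$-4\lambda J(a_0)\in\partial(\Gamma_1+\Gamma)\big(\tfrac{a_0-1}2\big).\tag{15}$$

On $X_0$, let $g^*(z)$ be the right derivative of $\psi$ at $-y$. On $X_1\cup X_2$, let it be a fixed convex combination of the one-sided derivatives at $a_0/2-y$. By (15), this combination can be chosen so that $\int g^*v\,d\rho=-\lambda J(a_0)$.

The conditional mean of $g^*$ is constant on each stratum and is zero on $X_0$. Hence $\int g^*(z)K(x,x')\,d\rho=-\lambda J(a_0)v'$. This is (5) for the function $a_0v$, so $a_\lambda=a_0v$. The statements about $\ell$ follow from $\Gamma'(0)=0$ and the Lipschitz bound on $\Gamma_1'$.

If $\beta=0$, then $\partial\Gamma(0)\supset[-\tau(1-\tau)/2,0]$. Thus $a_0=1$ satisfies (15) when $\lambda\le\tau(1-\tau)/16$. ∎

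Every $f_a$ has the form
$$f_a=\chi h_a(\omega)+w_au+\theta_av,$$
where
$$h_a=\frac1N\sum_ja_j\chi_jK_0(\cdot-\omega_j),\qquad w_a=\frac1N\sum_ja_ju_j,\qquad\theta_a=\frac1N\sum_ja_jv_j .$$
The three terms are orthogonal in $L^2_{\rho_X}$, and $\int_0^1h_a=0$. Norms $\|\cdot\|_p$ of periodic functions refer to $[0,1]$. The coefficient of $u$ is zero in both $f_\lambda$ and $f_{\rho,\tau}$, and we shall bound $w_{\hat a}$ from below.

Define the scales $\delta,\phi>0$ and the number $\eta$ by
$$N\delta^2=\phi^{-\mu},\qquad\eta=\Lambda\phi^\gamma,\qquad\eta\,(\phi\delta)^{1+\beta}=\delta^2 .\tag{16}$$
Here $\delta$ will be the size of $w_{\hat a}$, and $\phi\delta$ the size of the oscillation. We work with small $\eta$. For $\eta\le1$, (16) gives $\delta\le\phi\le\eta^{1/\gamma}$. Putting $k_0=N\delta^2$, we obtain
$$\delta\to0,\quad k_0\to\infty,\quad k_0^2/N\le\phi^{2-\mu}\to0\qquad\text{as }\eta\to0,\tag{17}$$
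uniformly in $\Lambda$.

Let $\rho_0$ be $\rho$ conditioned on $X_0$, and put
$$W(a)=\|a-a^*\|_N^2+\int\Gamma(f_a(x))\,d\rho_0 .$$
We show first that the output has small $W$, and then that small $W$ forces a positive coefficient of $u$.

**Proposition 2.** *There is $R\ge1$ such that, if $\eta$ is small enough and $\delta^2\ge1/m$, then with probability at least $63/64$,*
$$W(\hat a)+\|f_{\hat a}-f_\lambda\|_\rho^2\le R^2\delta^2 .$$

*Proof.* Write $Y=O_P(t)$ if for each $\alpha>0$ there is $C$ such that $\mathbb P(|Y|>Ct)\le\alpha$ for all sufficiently small $\eta$. "With high probability" means with probability tending to $1$ as $\eta\to0$. Note that $N\ge m\ge\delta^{-2}\to\infty$.

Let $\mathcal G$ be generated by all the $v_j$ and by those $x_j$ with $v_j=1$. Given $\mathcal G$, the $z_i$ with $v_i=0$ are independent with law $\rho_0$.

*Step 1: a comparison vector.* Apply Lemma 2 with $P=\rho_X$ and $s=\phi^2$ to the function $a_0v+4\delta uv$, whose image under $L_K$ is $f_\lambda+\delta u$. The minimizer gives a $\mathcal G$-measurable vector $\tilde a$, vanishing where $v_j=0$, with
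$$\|f_{\tilde a}-f_\lambda-\delta u\|_\rho=O_P(\phi\delta),\qquad\|\tilde a-a^*\|_N=O_P(\delta).\tag{18}$$
With high probability $\frac1N\sum_jv_j\ge\frac14$. On this event, add to $\tilde a$ the multiple of $(v_j)_j$ that makes $\theta_{\tilde a}=a_0/2$. By orthogonality the multiplier is $O_P(\phi\delta)$, so (18) still holds.

Orthogonality also gives $\|h_{\tilde a}\|_2=O_P(\phi\delta)$, and $\delta/2\le w_{\tilde a}\le2\delta$ with high probability. Since $a^*_j=a_0v_j$, inequality (8) gives $\mathcal D(\tilde a)=O_P(\delta^2)$.

*Step 2: its cost.* We bound the contribution of each stratum to $\mathbb E[T_z(\tilde a)|\mathcal G]$.

On $X_2$ we have $f_{\tilde a}=f_\lambda$, so the contribution is zero.

By Lemma 4 and (13), the contribution of $X_1$ is at most
$$2\kappa^2\|\tilde a-a^*\|_N^2+\frac2m\sum_{i\le m}(f_{a^*}-f_\lambda)^2(x_i)=O_P(\delta^2).$$
Indeed, each term of the last sum has mean $O(1/N)$, as one sees by separating the center $x_i$ from the others.

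On $X_0$, write $h=h_{\tilde a}$ and $w=w_{\tilde a}>0$. We have $(h+wu)_-\le|h|\,1\{u\le|h|/w\}$. Since $1+\beta+\gamma\le2$, (14) gives
$$\int\Gamma(f_{\tilde a})\,d\rho_0\le8(\|h\|_2^2+w^2)+4\Lambda w^{-\gamma}\|h\|_2^{1+\beta+\gamma}.$$
By (16), this is $O_P(\delta^2+\eta(\phi\delta)^{1+\beta})=O_P(\delta^2)$.

The conditional Markov inequality now gives $T_z(\tilde a)=O_P(\delta^2)$. By (9) and (13),
$$T_z(\hat a)+\|\hat a-a^*\|_N^2+\|f_{\hat a}-f_\lambda\|_\rho^2=O_P(\delta^2).\tag{19}$$

*Step 3: passing to the population loss.* Let $I=\{i\le m:v_i=0\}$. With high probability $|I|\ge m/4$. If $\|\hat a-a^*\|_N\le R_1\delta$, then $f_{\hat a}$ lies in $f_{a^*}+R_1\delta\mathcal F$, and this class is determined by $\mathcal G$.

By Lemma 3 and Dudley's entropy bound, the Rademacher average of $\mathcal F$ on $|I|$ points is at most $C|I|^{-1/2}$. Apply symmetrization and the contraction inequality [5, Theorem 4.12] to the $1$-Lipschitz maps
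$$t\mapsto\ell(z,f_{a^*}(x)+t)-\ell(z,f_{a^*}(x)).$$
Bound the deviation of the remaining term $\ell(z,f_{a^*}(x))$ through its variance. Since $f_\lambda=0$ on $X_0$, we obtain
$$\mathbb E\Big[\sup_{f\in f_{a^*}+R_1\delta\mathcal F}\Big|\frac1{|I|}\sum_{i\in I}\ell(z_i,f(x_i))-\int\Gamma(f)\,d\rho_0\Big|\;\Big|\;\mathcal G\Big]\le C\,\frac{R_1\delta+\|f_{a^*}-f_\lambda\|_\rho}{\sqrt{|I|}} .$$
For each fixed $R_1$, the right side is $O_P(\delta^2)$. Together with (19), this gives $\int\Gamma(f_{\hat a})\,d\rho_0=O_P(\delta^2)$. ∎

**Proposition 3.** *For each $R\ge1$ there is $c_R>0$ such that, if $\eta$ is small enough, the following holds with probability at least $1/32$. Every $a\in\mathbb R^N$ with $W(a)\le R^2\delta^2$ satisfies $w_a\ge c_R\delta$.*

*Proof.* *Step 1: the oscillation.* Let $k=\lceil Mk_0\rceil$, where the constant $M\ge1$ is chosen below. Put
$$\Phi(\omega)=\cos(4\pi k\omega)\sum_{|l|<k}\Big(1-\frac{|l|}k\Big)e^{2\pi il\omega},\qquad K_1=\Phi*K_0 .$$
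The sum is the Fejér kernel, so $\|\Phi\|_1\le1$. The Fourier coefficients of $\Phi$ are $\frac12(1-\big||l|-2k\big|/k)_+$. Hence those of $K_1$ vanish for $|l|\ge3k$ and are at most $k^{-1/\mu}$ in modulus. Also
$$\|K_1\|_2^2\ge ck^{1-2/\mu},\qquad\|K_1\|_\infty^2\le Ck\|K_1\|_2^2 .$$

For fixed $\omega$, the variable
$$\Phi*h_{a^*}(\omega)=\frac{a_0}N\sum_jv_j\chi_jK_1(\omega-\omega_j)$$
is a sum of independent centered terms, with variance $\sigma^2=a_0^2\|K_1\|_2^2/(4N)$. Its fourth moment is at most $(3+Ck/N)\sigma^4$, which is at most $4\sigma^4$ for small $\eta$. By Hölder's inequality, its first absolute moment is at least $\sigma/2$.

Thus $Y=\|\Phi*h_{a^*}\|_1$ satisfies $\mathbb EY\ge\sigma/2$ and $\mathbb EY^2\le\sigma^2$. By the Paley–Zygmund inequality, with probability at least $1/16$,
$$\|\Phi*h_{a^*}\|_1\ge\sigma/4\ge c'\sqrt M\,k^{-1/\mu}\delta,\tag{20}$$
where $c'$ does not depend on $M$.

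*Step 2: the oscillation cannot be removed.* The Gram matrix
$$G=\Big(\frac1N\sum_je^{2\pi i(l-l')\omega_j}\Big)_{|l|,|l'|<3k}$$
satisfies $\mathbb E\|G-\mathrm{Id}\|_{HS}^2\le36k^2/N$. By (17), $\|G\|\le4$ with probability at least $31/32$ when $\eta$ is small. On this event, Parseval's identity gives, for all $a$,
$$\|\Phi*(h_a-h_{a^*})\|_2\le2k^{-1/\mu}\|a-a^*\|_N .\tag{21}$$

Choose $M$ with $c'\sqrt M\ge2R+1$. With probability at least $1/32$, both (20) and (21) hold. In that case every $a$ with $W(a)\le R^2\delta^2$ satisfies
$$\|h_a\|_1\ge\|\Phi*h_a\|_1\ge k^{-1/\mu}\delta\ge4c''\phi\delta,\qquad c''=\tfrac14(2M)^{-1/\mu}.$$
Since $h_a$ has mean zero, $\int_0^1(h_a)_-\ge2c''\phi\delta$.

*Step 3: the fit must be lifted.* Let $R'\ge1$ and suppose that $w_a<c''\delta/R'$. For $0\le u\le R'\phi$ we then have
$$\int_0^1(h_a+w_au)_-\,d\omega\ge c''\phi\delta .$$
The function $t\mapsto\Gamma(-t)$ is convex and nondecreasing on $[0,\infty)$, and $\Gamma(t)\ge\Gamma(-t_-)$. Jensen's inequality therefore gives
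$$\int_0^1\Gamma(h_a+w_au)\,d\omega\ge\Gamma(-c''\phi\delta).$$
For small $\eta$ we have $\nu([0,R'\phi])=(R')^\gamma\eta$. By (14) and (16),
$$W(a)\ge\frac{\tau(1-\tau)}4(c'')^{1+\beta}(R')^\gamma\delta^2 .$$
Fix $R'$ so large that the right side exceeds $R^2\delta^2$. This is a contradiction, so the claim holds with $c_R=c''/R'$. ∎

**Proof of Theorem 2.** We first show that there is $\eta_0>0$ such that both lower bounds hold at the scale $\delta^2$ whenever $\eta\le\eta_0$ and $\delta^2\ge1/m$.

Let $\bar a$ be the minimizer in (3), which also minimizes $T$. By (7) and Lemma 4, $T(\bar a)\ge cW(\bar a)$. Apply Proposition 3 with $R=1$, and let $c_1$ be its constant. Since $\mathbb Ew_{a^*}^2\le1/N=\delta^2/k_0$, its event and the inequality $|w_{a^*}|\le c_1\delta/2$ hold together with probability at least $1/64$ for small $\eta$. In that case either $W(\bar a)>\delta^2$, or
$$\|\bar a-a^*\|_N\ge w_{\bar a}-w_{a^*}\ge c_1\delta/2 .$$
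In both cases $T(\bar a)\ge c\delta^2$. Proposition 1 gives $\mathcal H_N\ge c\delta^2$.

Next take $R$ from Proposition 2 and apply Proposition 3 with this $R$. With probability at least $1/64$,
$$w_{\hat a}\ge c_R\delta\qquad\text{and}\qquad\|f_{\hat a}-f_\lambda\|_\rho\le R\delta .$$
On $X_1$ we have $f_\lambda=a_0/2\in(0,\frac12]$. For small $\delta$, Chebyshev's inequality shows that both values $f_{\hat a}(\omega,1,\pm1,1)$ lie in $[-1,1]$ for a set of $\omega$ of measure at least $\frac12$. These values are unchanged by $\pi$ and differ by $2w_{\hat a}$. Hence
$$\|f_{z,\lambda}-f_\lambda\|_\rho^2\ge\|\pi(f_{z,\lambda})-f_\lambda\|_\rho^2\ge w_{\hat a}^2/8\ge c\delta^2 .$$

It remains to solve (16). In case (a), $\Lambda=1$ gives $\phi=\delta^{(1-\beta)/(1+\beta+\gamma)}$ and $\delta^2=N^{-\vartheta_\gamma}$. Moreover $\eta=\phi^\gamma\to0$ as $N\to\infty$.

In case (b), let $\gamma=1-\beta$ and determine $\delta,\phi$ from
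$$N\delta^2=\phi^{-\mu},\qquad\eta_0\phi^{1+\beta}=\delta^{1-\beta}.$$
Then $\delta^2$ is a constant multiple of $N^{-\vartheta}$, and $\phi\to0$. The choice $\Lambda_N=\eta_0\phi^{-\gamma}$ is at least $1$ for large $N$ and gives (16) with $\eta=\eta_0$.

In both cases, $\delta^2\ge1/m$ follows from $N\le c\,m^{1/\vartheta'}$ when $c$ is small. The last assertion of the theorem is part of Lemma 4. ∎
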